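\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{A sharp threshold for the localization of many\\ radioactive sources on the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed array of $K$ detectors records Poisson processes produced by $m$
identical, randomly placed sources and by a background noise. The signals have
cusp-type or change-point type fronts, and the times of emission may be known
or unknown. We show that localization breaks down discontinuously at a critical
number of sources $m_n$, whose order is an explicit power of the intensity $n$.
If $m\le m_n-m_n^{7/8}$, every source can be found, at the rate which would be
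optimal if all the other sources were known. If $m\ge m_n+m_n^{7/8}$, every
estimator loses a fixed proportion of the sources. A polynomial time procedure
finds almost all the sources up to a constant fraction of $m_n$.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 60G55, 60C05.

\noindent\textsl{Key words: Poisson process, source localization, cusp-type
singularity, data association, sharp threshold.}

\section{Introduction}

Consider $K$ detectors at known points of the plane and $m$ identical sources
at unknown points. The record of one detector contains $m$ moments of arrival,
but does not show which source produced which moment. A wrong choice of one
moment per detector may still be explained by some point of the plane, called a
ghost. We ask how many sources a given array can localize in spite of the
ghosts, and how localization breaks down.

The Poisson model with one source was studied in \cite{CK,CDK,FKT}, the cusp
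case going back to \cite{D03}. Chernoyarov, Dachian, Farinetto and Kutoyants
\cite{CDFK} treated two sources. They proved identifiability for detectors
which do not lie on a cross, and asked what happens when the times of emission
are unknown. For more sources the results we know concern exact data. Jin and
Zhou \cite{JZ} show that three non-collinear sensors determine almost every
finite configuration, and that $2m+1$ sensors in general position determine
every configuration of $m$ points. See also \cite{Liu}, and \cite{BK} for
unknown times of emission. These results do not quantify the effect of noise
when $m$ grows.

With noise, associating the arrivals amounts to recovering a perfect matching
planted in a $K$-partite hypergraph. For graphs with independent edge weights a
sharp threshold is known \cite{DWXY}. For hypergraphs with independent edges,
Adomaityte, Toshniwal, Sicuro and Zdeborov\'a \cite{ATSZ} predicted a
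discontinuous transition by the cavity method, and Villani and Yang \cite{VY}
located the transition of the unweighted model between two constants. Geometric
models in which whole noisy copies of the points are observed are studied in
\cite{KNW,WYFM}. In the localization problem the edges are strongly dependent,
since all of them are determined by the same $m$ points.

In the present work we prove that the transition is sharp and discontinuous for
every fixed number of detectors exceeding the number of parameters of one
source. The width of the transition window is smaller than the number of
sources lost in crossing it. Thus removing a vanishing fraction of the sources
takes the number of lost sources from order $m$ down to zero.

The proof has two main parts. A geometric argument shows that a configuration
which explains the data is either entirely correct or wrong in a positive
proportion of its points. A simulation argument then shows that any positive
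probability of success becomes a probability close to one for slightly fewer
sources. The second part uses the blowing-up lemma \cite{AGK,McD}, a weak form
of reverse hypercontractivity (cf.\ \cite{MOS}), and the idea of revealing a
small random part of the signal \cite{Mon}.

\section{Main results}

\subsection{Model of observations}

The detectors are at distinct points $D_1,\ldots,D_K$, the sources lie in a set
$\Theta_0\subset\mathbb R^2$, and the speed of propagation is $1$. We treat two
cases together.
\begin{itemize}
\item \emph{Known time of emission.} Here $d=2$ and $\Theta=\Theta_0$. The
signal of a source $y=s$ reaches the $k$-th detector at time
$\tau_k(y)=\|s-D_k\|$.
\item \emph{Unknown times of emission.} Here $d=3$ and
$\Theta=\Theta_0\times[0,t_*]$ with $t_*>0$. For a source $y=(s,t)$ we have
$\tau_k(y)=t+\|s-D_k\|$.
\end{itemize}
In the second case we use the norm $\|s\|+|t|$, so each $\tau_k$ is
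$1$-Lipschitz. Given the configuration $\vt=(\vt_1,\ldots,\vt_m)\in\Theta^m$,
we observe independent Poisson processes $X_1,\ldots,X_K$ on $[0,T]$ with
intensities
\[
\lambda_k(\vt,t)=n\lambda_0+\frac nm\,S_k(t)\sum_{i=1}^m\psi\bigl(t-\tau_k(\vt_i)\bigr).
\]
The front is that of \cite{CDFK}: $\psi(s)=\min(s/\delta,1)^\kappa$ for $s>0$,
and $\psi(s)=0$ otherwise. The factor $1/m$ keeps the total signal comparable
to the noise. Everything except $\vt$ is known.

\medskip\noindent\textit{Conditions $\mathscr C$.}
\begin{description}\itshape
\item[$\mathscr C_1$.] We have $K\ge d+1$. The set $\Theta_0$ is compact and
convex, has interior points, and meets no line through two detectors.
\item[$\mathscr C_2$.] The sources $\vt_i$ are independent, with a common
bounded density on $\Theta$.
\item[$\mathscr C_3$.] We have $0\le\kappa<1/2$, $\delta>0$ and $\lambda_0>0$.
The functions $S_k$ are continuous and positive, and $\tau_k\le T-\delta$ on
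$\Theta$.
\end{description}
These conditions are assumed throughout. They allow the detectors to lie on a
cross, and even on one line.

All limits are taken as $m\to\infty$, with a real parameter $n=n(m)$. We write
\emph{w.h.p.}\ for ``with probability tending to one''. Put
\[
\vp=\Bigl(\frac{m^2}{n}\Bigr)^{\frac1{2\kappa+1}},\qquad
\Lambda=m^{K-1}\vp^{K-d},\qquad
\gamma=\frac{K-d}{(2\kappa+1)(K-1)+2(K-d)} .
\]
Then $\Lambda$ is a positive power of $m/n^\gamma$. The elementary bound
\begin{equation}\label{shift}
\int\bigl[\psi(t-\tau)-\psi(t-\tau')\bigr]^2dt\le C|\tau-\tau'|^{2\kappa+1},
\qquad \tau,\tau'\in[0,T],
\end{equation}
shows that moving one source by $h$ changes the law of the data by at most
$C(h/\vp)^{2\kappa+1}$ in Kullback--Leibler divergence. Hence the rate $\vp$
cannot be improved even if all the other sources are known.

We fix
\[
p=4K^2,\qquad b=(K-d+\tfrac12)^{-1},\qquad \rho=\rho_m=m^{-1-b}.
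\]
If $\Lambda$ is bounded, then $\vp=O(m^{-1-(d-1)/(K-d)})$. Since
$(d-1)/(K-d)-b\ge1/(2K^2)$, in this case
\begin{equation}\label{scales}
\vp\,m^{1/p}=o(\rho).
\end{equation}
The constants $c,C$ may depend on the model and on fixed parameters such as $A$
and $B$ below, but not on $\Lambda$.

A \emph{tuple} is an element $a=(a_1,\ldots,a_K)$ of $\{1,\ldots,m\}^K$. It
selects the arrival of source $a_k$ at detector $k$. A tuple is \emph{true} if
all its entries are equal, and it is a \emph{ghost} if no index occurs in it
$d$ or more times. A \emph{packing} is a set of tuples no two of which agree in
any position.

\begin{lemma}\label{chart}
Any $d$ of the functions $\tau_k$ form a bi-Lipschitz map of $\Theta$ into
$\mathbb R^d$.
\end{lemma}

\begin{proof}
By compactness it suffices to check that the map is injective with non-zero
Jacobian. For $d=2$ this holds because $\Theta_0$ lies on one side of the line
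through the two detectors.

For $d=3$ consider the three vectors $v_k(s)=(\|s-D_k\|,D_k-s)$. By
$\mathscr C_1$ the directions from $s$ to the detectors are distinct. So
$\det(v_k(s))$, and with it the Jacobian, never vanishes and has constant sign
on $\Theta_0$. Suppose that $(s,t)\ne(s',t')$ have the same three arrival
times. Then $v_k(s')=v_k(s)+w$, where $w=(t-t',s-s')\neq0$. All the $v_k$ are
null for the Lorentz form $Q$, so $2Q(v_k(s),w)+Q(w,w)=0$. Since the $v_k(s)$
form a basis, $Q(w,w)\ne0$. Therefore the $v_k(s')$ are the images of the
$v_k(s)$ under the $Q$-reflection along $w$. This reverses the sign of the
determinant, a contradiction.
\end{proof}

Consequently, confining $j\le d$ of the times $\tau_k(y)$ to intervals of
lengths $l_1,\ldots,l_j$ leaves a set of $y$ of volume at most
$Cl_1\cdots l_j$. Inside a ball of radius $r$ the volume is at most
$Cr^{d-j}l_1\cdots l_j$. We use these bounds without further reference.

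\subsection{Critical number of sources}

An \emph{estimator} $\bar\vt$ is a collection of at most $m$ points of
$\Theta$, computed from the data and possibly from auxiliary randomness. Let
$M(\bar\vt,r)$ be the number of sources having no point of $\bar\vt$ within
distance $r$. Call $y\in\Theta^m$ \emph{accurate} if, after relabelling,
\begin{equation}\label{acc}
\frac1m\sum_{i=1}^m\|y_i-\vt_i\|^p\le C\vp^p .
\end{equation}
If $\Lambda$ is bounded, then by \eqref{scales} an accurate configuration finds
\emph{every} source to within $o(\rho)$.

\begin{theorem}\label{T1}
There exist constants $c,C,\ve_0>0$ and integers $m_n$, with
$cn^\gamma\le m_n\le Cn^\gamma$ for large $n$, such that the following holds as
$m,n\to\infty$.
\begin{enumerate}
\item[(i)] If $m\le m_n-m_n^{7/8}$, there is an estimator which is accurate
w.h.p.
\item[(ii)] If $m\ge m_n+m_n^{7/8}$, then for every estimator $\bar\vt$ and
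every $r=o(m^{-1/d})$ we have $M(\bar\vt,r)>\ve_0m$ w.h.p.
\item[(iii)] If $m/m_n\to\infty$, then for every estimator $\bar\vt$ and every
$r=o(m^{-1/d})$ we have $M(\bar\vt,r)/m\to1$ in probability.
\end{enumerate}
\end{theorem}

The scale $m^{-1/d}$ is the distance between neighbouring sources. For example,
with three detectors, $\kappa=0$ and known time of emission, $m_n$ is of order
$n^{1/4}$. At $m_n$ the attainable mean error jumps from order $m^{-2}$ to at
least order $m^{-1/2}$.

A draw from the posterior distribution has the same joint law with the data as
$\vt$. So in case (i) it is close to the estimator in the sense of \eqref{acc},
and is itself accurate w.h.p. Thus the Bayesian procedure attains the
threshold.

The discontinuity comes from the following identifiability property. Say that
$y\in\Theta^m$ is \emph{$B$-compatible} if there is a packing $a^1,\ldots,a^m$
such that
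\begin{equation}\label{comp}
\sum_{j=1}^m e_j^p\le Bm\vp^p,\qquad
e_j=\max_k\bigl|\tau_k(y_j)-\tau_k(\vt_{a^j_k})\bigr| .
\end{equation}
A point is \emph{far} if its distance to every source exceeds $\rho$.

\begin{theorem}\label{T2}
For all $B,\Lambda_1>0$ there is $\ve_1\in(0,1]$ with the following property.
If $\Lambda\le\Lambda_1$, then w.h.p.\ every $B$-compatible configuration with
at most $\ve_1m$ far points is accurate. If $\Lambda_1$ is small enough in
terms of $B$, one can take $\ve_1=1$.
\end{theorem}

The estimator of Theorem~\ref{T1} involves an exhaustive search. This can be
avoided at the price of a constant factor in $m$ and of a few sources.

\begin{theorem}\label{T3}
There is $c>0$ such that for $m\le cn^\gamma$ some estimator, computed in a
number of operations polynomial in $n$, satisfies \eqref{acc} w.h.p.\ with at
most $Cm^{1-b/2}$ sources omitted from the sum.
\end{theorem}

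Theorems \ref{T2} and \ref{T3} are proved in Section~\ref{ident}. The proof of
Theorem~\ref{T2} uses only Lemma~\ref{chart} from the present section.

\subsection{Estimation of the moments of arrival}

Let $\tau_{k,(1)}\le\dots\le\tau_{k,(m)}$ be the ordered arrival times at
detector $k$. Although the fronts overlap, these times can be estimated at the
rate $\vp$.

\begin{lemma}\label{times}
If $\Lambda$ is bounded, there are estimators $\hat\tau_{k,i}$ such that
w.h.p.
\[
\sum_{k,i}|\hat\tau_{k,i}-\tau_{k,(i)}|^{p+1}\le Cm\vp^{p+1}.
\]
\end{lemma}

\begin{proof}
Fix $k$ and omit it. If $N(t)$ counts the arrivals up to time $t$, then
$\sum_i\psi(t-\tau_{(i)})=(N*d\psi)(t)$. Let $\Psi$ be the Fourier transform of
the probability measure $d\psi$. For $\kappa=0$ we have $\Psi\equiv1$. For
$\kappa>0$ the density of $d\psi$ is strictly decreasing on $(0,\delta]$, so
$\operatorname{Im}\Psi(\omega)\ne0$ for $\omega\ne0$. Moreover
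$\Psi(\omega)\sim\Gamma(\kappa+1)(i\omega\delta)^{-\kappa}$ at infinity. Hence
$|\Psi(\omega)|\ge c(1+|\omega|)^{-\kappa}$.

Take a smooth probability density $\chi$ supported in $[-1,1]$, and put
$\chi_h=h^{-1}\chi(\cdot/h)$. Define $w_h$ by
$\widehat w_h=\widehat\chi_h/\Psi$, and let $v_h(s)=h^{\kappa+1}w_h(hs)$. The
transform $\widehat v_h(\omega)=h^\kappa\widehat\chi(\omega)/\Psi(\omega/h)$ is
dominated by $C(1+|\omega|)^\kappa|\widehat\chi(\omega)|$ for $h\le2T$, and
converges as $h\to0$. So $v_h$ is bounded in $L^2\cap L^\infty$ and converges
in $L^2$ as $h\to0$.

The function $N*d\psi-m\psi$ vanishes outside $[0,T]$. Therefore the statistic
\begin{equation}\label{lin}
\hat N_h(t)=m\int_{-\infty}^t\chi_h(s)\,ds+m\int_0^Tw_h(t-s)
\Bigl[\frac{dX(s)-n\lambda_0\,ds}{nS(s)}-\psi(s)\,ds\Bigr]
\end{equation}
equals $(\chi_h*N)(t)+\xi_h(t)$, where, given $\vt$, the term $\xi_h(t)$ is a
centered Poisson integral. Its cumulant of order $l\ge2$ is bounded by
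\begin{equation}\label{cum}
C_l\,(\vp/h)^{l(\kappa+1/2)}\,(nh)^{1-l/2}.
\end{equation}
For $h\ge\vp$ we have $nh\ge m^2$. Putting $h_j=2^j\vp$, we obtain
$\Ex[\xi_{h_j}(t)^{2p+4}\mid\vt]\le C2^{-j(p+2)}$.

We find $\tau=\tau_{(i)}$ by bisection. Start with $t_J=0$, where
$h_J\in[T,2T)$. For $j=J-1,\ldots,0$, let $t_j$ be the smallest
$t\in h_j\mathbb Z$ such that $|t-t_{j+1}|\le6h_j$ and $\hat N_{h_j}(t)>i-1/2$.
If there is none, let $t_j=t_{j+1}$. Put $\hat\tau_i=t_0$.

Note that $\chi_h*N\le i-1$ to the left of $\tau-h$, and $\chi_h*N\ge i$ to the
right of $\tau+h$. Let $P_{ij}$ be the set of points of $h_j\mathbb Z$ within
$10h_j$ of $\tau$. If $|\xi_{h_j}|<1/2$ on $P_{ij}$, then
$|t_{j+1}-\tau|\le2h_{j+1}$ implies $|t_j-\tau|\le2h_j$. If $j$ is the largest
scale at which this condition on $\xi_{h_j}$ fails, the final error is at most
$4h_j+12h_j$. Hence
\[
\frac1m\sum_i|\hat\tau_i-\tau_{(i)}|^{p+1}\le
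C\vp^{p+1}\Bigl(1+\sum_{j<J}2^{j(p+1)}V_j\Bigr),\qquad
V_j=\frac1m\sum_i\sum_{t\in P_{ij}}\xi_{h_j}(t)^{2p+4}.
\]
The conditional mean of the $j$-th term of the series is at most $C2^{-j}$. By
dominated convergence, it remains to show that
$\operatorname{Var}(V_j\mid\vt)\to0$ in probability for each fixed $j$.

All but a fraction $o_P(1)$ of the pairs of arrivals are more than $\sqrt\vp$
apart. For such pairs the covariances of the corresponding $\xi_{h_j}$ tend to
zero uniformly, because $v_h$ converges in $L^2$. All joint cumulants of order
at least three tend to zero as in \eqref{cum}. So the covariances of the powers
tend to zero as well, which proves the claim.
\end{proof}

Say that $y\in\Theta^m$ \emph{fits the data} if for some permutations $\pi_k$
\[
\sum_{k,j}|\tau_k(y_j)-\hat\tau_{k,\pi_k(j)}|^p\le C_0m\vp^p .
\]
By Lemma~\ref{times} we can fix $C_0$ and $B_0$ so that, w.h.p., $\vt$ fits the
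data and every configuration which fits the data is $B_0$-compatible.

\subsection{Proof of Theorem \ref{T1}}

Let $\mathcal G$ be a maximal $\vp$-separated subset of $\Theta$. Call
$y\in\mathcal G$ an \emph{$A$-ghost point} if some ghost $a$ satisfies
$|\tau_k(y)-\tau_k(\vt_{a_k})|\le A\vp$ for all $k$.

\begin{lemma}\label{points}
Let $\Lambda$ be bounded. The mean number of $A$-ghost points is at most
$C\Lambda m$. For $r\ge1/m$, the mean number of those within distance $r$ of
$\vt_1$ is at most $C\Lambda mr^d$.
\end{lemma}

\begin{proof}
Fix $y$, and group the ghosts according to which of their entries are equal. An
index used $j\le d-1$ times can be chosen in $m$ ways, and meets its conditions
with probability at most $C\vp^j$. It thus contributes a factor at most
$C(m\vp)^j$. So $y$ is an $A$-ghost point with probability at most $C(m\vp)^K$.
The first claim follows from $|\mathcal G|\le C\vp^{-d}$.

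For the second claim we also require $\|\vt_1-y\|\le r$. The index $1$, used
$j\ge0$ times, then contributes $Cr^{d-j}\vp^j\le Cr^d(m\vp)^j$.
\end{proof}

Data with parameter $n$ can be obtained by thinning from data with any larger
parameter. So in proving that estimation is impossible we may increase $n$.

\begin{lemma}\label{upper}
If $\Lambda\ge\Lambda_0\ge2$ and $r=o(m^{-1/d})$, then every estimator
satisfies
\[
\limsup\ \Ex\bigl[1-M(\bar\vt,r)/m\bigr]\le C/\ln\Lambda_0 .
\]
\end{lemma}

\begin{proof}
We may assume $\Lambda=\Lambda_0$ and $r\ge1/m$. Let
$z_k=(\lfloor\tau_k(\vt_i)/\vp\rfloor)_{i\le m}$, and let $Z_k$ be the
corresponding multiset. Let $W$ consist of all the $X_k$, all the $Z_k$ and the
auxiliary randomness. Write $H$ for entropy and $I$ for mutual information.

The pairs $(X_k,Z_k)$ are independent given $\vt$, and the law of $X_k$ given
$z_k$ depends only on $Z_k$. Hence
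\[
I(\vt;W)\le\sum_k\bigl[H(Z_k)+I(\vt;X_k\mid z_k)\bigr].
\]
Counting multisets gives $H(Z_k)\le m\ln(C/(m\vp))$. Given $z_k$, the sources
are independent. So $I(\vt;X_k\mid z_k)$ is at most the sum over $i$ of the
information about $\vt_i$ when the other sources are also given. Each term of
this sum is at most $C$, by \eqref{shift}.

Let $U$ be the point of $\mathcal G$ nearest to $\vt_1$. Then
$H(U)\ge d\ln(1/\vp)-C$. Also $I(U;W)\le I(\vt;W)/m$, by independence and
symmetry of the sources. Therefore
\begin{equation}\label{ent}
H(U\mid W)\ge\ln(m\Lambda)-C .
\end{equation}

Let $\mathcal L$ be the set of $y\in\mathcal G$ such that, for every $k$, the
time $\tau_k(y)$ is within $\vp$ of a cell $[z\vp,(z+1)\vp)$ with $z\in Z_k$.
This set is determined by $W$ and contains $U$. Each of its elements is a
$2$-ghost point or lies within $C\vp$ of a source. There are at most $N_0$
elements of the latter kind per source, where $N_0$ is a constant.
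Lemma~\ref{points} gives $\Ex|\mathcal L|\le Cm\Lambda$. It also shows that
w.h.p.\ at most $N_0$ elements of $\mathcal L$ lie within $3r$ of $\vt_1$, since
w.h.p.\ no other source lies within $4r$ of $\vt_1$.

Consider the balls of radius $2r$ around the points of $\bar\vt$ which contain
at most $N_0$ elements of $\mathcal L$. Let $\mathcal L'$ be the set of all
these elements. Then $|\mathcal L'|\le N_0m$, and
\[
P:=\Pb(U\in\mathcal L')\ge\Ex[1-M/m]-o(1).
\]
Describing $U$ by its place in $\mathcal L'$ or in $\mathcal L$, we obtain
\[
H(U\mid W)\le\ln2+P\ln(N_0m)+(1-P)\ln(m\Lambda)
+\Ex\ln^+\frac{|\mathcal L|}{m\Lambda}\le\ln(m\Lambda)-P\ln\Lambda+C .
\]
Comparison with \eqref{ent} completes the proof.
\end{proof}

The next lemma turns a mostly correct estimator into an accurate one.

\begin{lemma}\label{repair}
Let $\Lambda\le\Lambda_1$ and $r=o(m^{-1/d})$. Put $\ve_0=\ve_1/6$, where
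$\ve_1$ is given by Theorem~\ref{T2} for $B_0$ and $\Lambda_1$. From any
estimator $\bar\vt$ one can construct an estimator $\hat\vt$ such that
\[
\Pb\bigl(M(\bar\vt,r)\le\ve_0m,\ \hat\vt\text{ is not accurate}\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Assume $r\ge1/m$. Let $\hat\vt$ be any configuration which fits the data and
has at least $(1-2\ve_0)m$ points that can be matched to distinct points of
$\bar\vt$ within distance $r$. Only $o_P(m)$ sources have another source within
$2r$. So on the event $M\le\ve_0m$, apart from a probability $o(1)$, the true
configuration qualifies. Then $\hat\vt$ exists, is $B_0$-compatible, and has at
least $(1-4\ve_0)m$ points within $2r$ of distinct sources.

Choose $A$ so that $B_0A^{-p}\le\ve_0$. At most $\ve_0m$ points of $\hat\vt$
have $e_j>A\vp$ in \eqref{comp}. If a far point has $e_j\le A\vp$, its tuple is
a ghost by Lemma~\ref{chart}, so the point is within $\vp$ of an $(A+1)$-ghost
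point. By Lemma~\ref{points}, only $o_P(m)$ sources have such a ghost point
within $3r$. Thus $\hat\vt$ has at most $5\ve_0m+o_P(m)$ far points, and
Theorem~\ref{T2} applies.
\end{proof}

Define the optimal probability of finding all the sources,
\[
\Pi_n(m)=\sup_{\bar\vt}\Pb\bigl(M(\bar\vt,\rho_m)=0\bigr).
\]
The following lemma is responsible for the sharpness of the threshold.

\begin{lemma}\label{amp}
Let $m$ and $m'$ be both of order $n^\gamma$, with $m-m'\ge m^{7/8}/2$. Suppose
that $\Pi_n(m)\ge\eta$ for a fixed $\eta>0$. Then in the model with $m'$
sources and the same $n$ there is an estimator with
$M(\bar\vt,\rho_m)=o_P(m)$.
\end{lemma}

\begin{proof}
We use the blowing-up lemma in the following form \cite{McD}. Suppose that a
set in a product of $N$ probability spaces has measure at least $\eta'$. Then
the points at Hamming distance more than $\sqrt{N\ln(1/\eta')/2}+h$ from it
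have measure at most $e^{-2h^2/N}$.

In Steps 1--3 we work in the model with $m$ sources. We construct from the data
a list of at most $\exp(2m^{4/5})$ estimates such that w.h.p.\ one of them has
$M(\cdot,\rho)\le m^{2/3}$. The data are regarded as one Poisson process $X$ on
$K$ copies of $[0,T]$.

\emph{Step 1. A nearby favourable configuration.} Fix a non-randomized
estimator $\vt^*$ which finds all the sources within $\rho$ with probability at
least $\eta/2$. The configurations for which its conditional probability of
success is at least $\eta/4$ have probability at least $\eta/4$. By the
blowing-up lemma, w.h.p.\ $\vt$ differs from such a configuration $\vt'$ in at
most $m^{2/3}$ sources.

Fix such $\vt$ and $\vt'$. All the estimates below are uniform in this choice.
Denote the two intensities by $\lambda$ and $\lambda'$. They are of order $n$,
and $|\lambda-\lambda'|\le Cnm^{-1/3}$. Let $E$ be the set of data on which
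$\vt^*$ finds all the sources of $\vt'$ within $\rho$.

\emph{Step 2. Resampling the data.} Put $\ell=\lceil m^{1/4}\rceil$,
$\alpha=1/\ell$ and $L=\ell^3$. Keep each point of $X$ with probability
$1-\alpha$, and add an independent Poisson process of intensity
$\lambda'-(1-\alpha)\lambda\ge0$. The result $Y$ has intensity $\lambda'$, so
$\Pb(Y\in E)\ge\eta/4$. Split $Y$ at random into $L$ independent parts
$Y_1,\ldots,Y_L$, each of intensity $\lambda'/L$.

Let $E^\circ$ be the set of outcomes $(Y_l)$ for which $Y\in E$ and
\[
\Pb\bigl(Y\in E\mid Y_l,\ l\notin J\bigr)\ge4^{-L}
\qquad\text{for all }J\subset\{1,\ldots,L\}.
\]
Each $J$ excludes probability at most $4^{-L}$, so
$\Pb(E^\circ)\ge\eta/4-2^{-L}$. Since $\ell^2/\sqrt L\to\infty$, w.h.p.\ the
outcome agrees with an element of $E^\circ$ outside some set $J$ of size
$\ell^2$.

Now replace a uniformly chosen set of $\ell^2$ parts by independent copies, and
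call the sum $X^*$. We have shown that w.h.p.\
$\Pb(X^*\in E\mid Y_1,\ldots,Y_L)\ge8^{-L}$. By Markov's inequality, w.h.p.
\begin{equation}\label{small}
\Pb(X^*\in E\mid X)\ge8^{-L}/2 .
\end{equation}
Given $X$, the process $X^*$ has a simple description. Each point of $X$ is
kept with probability $(1-\alpha)^2$, and an independent Poisson process is
added, of intensity
\[
\mu=(\lambda'-\lambda)+\alpha'\lambda,\qquad\alpha'=2\alpha-\alpha^2 .
\]

\emph{Step 3. Guessing $\mu$.} Take a $1/n$-net of $\Theta$ with at most $Cn^d$
points. Let $\mathcal F$ be the set of intensities of configurations on this
net, so $\ln|\mathcal F|\le Cm\ln n$. By \eqref{shift}, some $g\in\mathcal F$
has $\|g-\lambda\|^2\le Cn$ in $L^2$. Let $\hat\lambda$ minimize
$\int g^2-2\int g\,dX$ over $\mathcal F$. The exponential formula for Poisson
integrals gives, for each $g\in\mathcal F$ and $z>0$,
\[
\Pb\Bigl(\Bigl|\int(g-\lambda)(dX-\lambda\,dt)\Bigr|>
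\tfrac14\|g-\lambda\|^2+Cnz\Bigr)\le2e^{-z}.
\]
Taking $z=2\ln|\mathcal F|$, we get $\|\hat\lambda-\lambda\|^2\le Cnm\ln n$
w.h.p.

In the difference $\lambda'-\lambda$, move the at most $2m^{2/3}$ sources
involved to the net. We obtain a function $\Delta$ with
\[
|\Delta|\le Cnm^{-1/3},\qquad\|\Delta-(\lambda'-\lambda)\|^2\le Cnm^{-2/3}.
\]
It belongs to a fixed family of at most $\exp(Cm^{2/3}\ln n)$ functions of this
form. The intensity $\hat\mu=\Delta+\alpha'\hat\lambda$ is at least
$c\alpha n$, and w.h.p.
\[
\int(\mu-\hat\mu)^2/\hat\mu\le Cm^{3/4}\ln n .
\]
The exponential of this integral is the second moment, under $\hat\mu$, of the
likelihood ratio of the Poisson laws with intensities $\mu$ and $\hat\mu$. By
\eqref{small} and the Cauchy--Schwarz inequality, if $X^*$ is simulated with
$\hat\mu$ in place of $\mu$, then w.h.p.
\[
\Pb(X^*\in E\mid X)\ge\exp(-Cm^{3/4}\ln n).
\]

For every $\Delta$ of the family, perform this simulation
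$\lceil\exp(m^{4/5})\rceil$ times and apply $\vt^*$ to each result. This uses
only $X$ and auxiliary randomness. Since $\ln n=O(\ln m)$, the resulting list
has the stated size. W.h.p.\ one of its members finds all the sources of
$\vt'$, and so misses at most $m^{2/3}$ sources of $\vt$.

\emph{Step 4. Choosing from the list.} Now start from data with $m'$ sources.
Keep each point with probability $m'/m$. Draw $w=m-m'$ artificial sources from
the prior, and add their signals and a noise of intensity $n\lambda_0w/m$. This
gives data of the model with $m$ sources. Form the list from these data alone,
and choose a member which misses the fewest artificial sources. W.h.p.\ it
misses at most $m^{2/3}$ of them.

Given the list and the unordered set of all $m$ sources, the artificial sources
form a uniformly random subset of size $w$. Fix $\ve>0$. By Hoeffding's
inequality for sampling without replacement \cite{Hoe}, a member which misses
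at least $\ve m$ sources misses at least $\ve w/2$ artificial ones, except with
probability $e^{-\ve^2w/2}$. As $w\ge m^{7/8}/2$, w.h.p.\ this holds for all
members of the list at once. So the chosen member misses $o_P(m)$ sources.

Finally, w.h.p.\ the sources are more than $2\rho$ apart, since
$m^2\rho^d\to0$. Delete the estimated points within $\rho$ of an artificial
source. There remain at most $m'+o_P(m)$ points, and each is within $\rho$ of
at most one source. Deleting the surplus gives the required estimator.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T1}]
Define
\[
m_n=\max\{m:\ \Pi_n(m)\ge1/2\}.
\]
If $\Lambda$ is below a small constant, Theorem~\ref{T2} with $\ve_1=1$ shows
that w.h.p.\ every configuration which fits the data is accurate. Hence
$\Pi_n(m)\to1$ in this range, and $m_n\ge cn^\gamma$. Lemma~\ref{upper} with a
large $\Lambda_0$ gives $m_n\le Cn^\gamma$, and it also proves (iii). Choose
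$\Lambda_1$ so large that $\Lambda\ge\Lambda_1$ implies $m\ge2m_n$ for large
$n$. Take $\ve_0$ from Lemma~\ref{repair}.

Statement (i) has just been proved for small $\Lambda$. In the remaining range
$m$ is of order $n^\gamma$. We apply Lemma~\ref{amp} to the pair $(m_n,m)$, and
then Lemma~\ref{repair}.

For (ii) we may assume $\Lambda\le\Lambda_1$, since otherwise we increase $n$
until $\Lambda=\Lambda_1$. Suppose that
$\Pb(M(\bar\vt,r)\le\ve_0m)\ge\eta>0$ along a subsequence. By
Lemma~\ref{repair}, $\Pi_n(m)\ge\eta/2$ for large $n$. We also have
$m-(m_n+1)\ge m^{7/8}/2$ for large $n$. Lemma~\ref{amp} for the pair
$(m,m_n+1)$, followed by Lemma~\ref{repair}, gives $\Pi_n(m_n+1)\to1$. This
contradicts the definition of $m_n$.
\end{proof}

\section{On identifiability}\label{ident}

Throughout this section $\Lambda\le\Lambda_1$. Two distinct sources
\emph{coincide at detector $k$} if their arrival times there differ by at most
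$2\rho$.

\begin{lemma}\label{coin}
The following statements hold w.h.p.
\begin{enumerate}
\item[(a)] For each source there are $d$ detectors at which it coincides with
no other source.
\item[(b)] A chain of distinct sources in which neighbours coincide at a given
detector has at most $2K$ members.
\item[(c)] At most $m^{1-b/2}$ sources take part in a coincidence.
\end{enumerate}
\end{lemma}

\begin{proof}
W.h.p.\ no two sources coincide at $d$ detectors, since $m^2\rho^d\to0$. Apart
from this event, counting as in Lemma~\ref{points} bounds the probability that
(a) fails by $Cm(m\rho)^{K-d+1}$. This tends to zero because $b(K-d+1)>1$. The
probability that (b) fails is at most $Cm(m\rho)^{2K}\to0$. The mean of the
number in (c) is at most $Cm^{1-b}$.
\end{proof}

The \emph{residual} of a tuple is
\[
R(a)=\vp^{-1}\min_{y\in\Theta}\max_k|\tau_k(y)-\tau_k(\vt_{a_k})| .
\]
For a packing $F$, let $t(F)$ be the number of different indices in its tuples.
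A connected, tree-like packing has $t(F)=(K-1)|F|+1$. The next lemma says that
small packings of ghosts are never much denser than trees.

\begin{lemma}\label{sparse}
For every $B$ there is $\ve_1\in(0,1]$ such that w.h.p.\ every non-empty
packing $F$ of ghosts with $|F|\le\ve_1m$ and $\sum_{a\in F}R(a)^p\le Bm$
satisfies
\[
t(F)>(K-\tfrac54)\,|F| .
\]
If $\Lambda_1$ is small enough in terms of $B$, one can take $\ve_1=1$.
\end{lemma}

\begin{proof}
A direct union bound is not available, because the conditions imposed by
different ghosts are dependent. We first reduce to packings for which they can
be integrated successively.

Join each $a\in F$ to the index $a_k$ by an edge of colour $k$, for every $k$.
In this bipartite multigraph the edges at any vertex have distinct colours, and
multiplicities are at most $d-1$. The number of edges minus the number of
vertices is $x(F)=(K-1)|F|-t(F)$. We have to exclude $x(F)\ge|F|/4$. The
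hypotheses pass to subsets, so we may take $F$ minimal among the non-empty
packings with this property.

\emph{The graph of $F$ has no subgraph of minimum degree at least $d+1$.}
Otherwise, delete one tuple from such a subgraph. The indices keep degree at
least $2$. The remaining tuples form a non-empty proper subset $F'$ of $F$, and
have degree at least $3$. So the edges outnumber the vertices by at least
$|F'|/2$. Restoring the other edges of these tuples cannot decrease this
difference. Thus $x(F')\ge|F'|/2$, contrary to minimality.

Hence the vertices can be removed one by one, each having at most $d$ edges at
the time of its removal. Fix a packing with this property, put $g=|F|$, and fix
integers $1\le A_a\le Cm^{1/p}$ for $a\in F$. Consider the volume $V$ of the set
of $(y_a)\in\Theta^F$ such that
\[
|\tau_k(y_a)-\tau_k(\vt_{a_k})|\le2A_a\vp\qquad\text{for all }a\in F
\text{ and all }k .
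\]
If $R(a)\le A_a$ for all $a$, then $V\ge c^g\prod_a(A_a\vp)^d$. To bound
$\Ex V$, integrate over the variables $y_a$ and $\vt_i$ in the order of removal.
Each variable is subject to at most $d$ remaining conditions, which concern
distinct detectors. Lemma~\ref{chart} gives $\Ex V\le C^g\prod_a(A_a\vp)^K$.
Therefore
\begin{equation}\label{prob}
\Pb\bigl(R(a)\le A_a\text{ for all }a\in F\bigr)\le C^g\prod_a(A_a\vp)^{K-d}.
\end{equation}

Put $u=m/g$. The integers $A_a=\lfloor R(a)\rfloor+1$ satisfy
$\sum A_a^p\le Cm$, and hence $\prod A_a\le(Cu)^{g/p}$. Since $\sum_A A^{-d}$
converges, the sum of \eqref{prob} over all such choices is at most
$C^gu^{Kg/p}\vp^{(K-d)g}$.

The number of packings with $g$ tuples and $t\le(K-\frac54)g$ indices is at
most
\[
\sum_t\frac{m^t}{t!}\,\frac{t^{Kg}}{g!}\le
C^gu^{(K-5/4)g}g^{(K-1)g}=C^gm^{(K-1)g}u^{-g/4}.
\]
As $K/p\le1/8$, the probability that the lemma fails is at most
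\[
\sum_{1\le g\le\ve_1m}\Bigl[C\Lambda_1(g/m)^{1/8}\Bigr]^g .
\]
If $C\Lambda_1\ve_1^{1/8}\le1/2$, this tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Work on the event of Lemma~\ref{coin}, and let $y$ be $B$-compatible. By
\eqref{scales}, all the $e_j$ are $o(\rho)$.

Suppose that $\|y_j-\vt_i\|\le\rho$. For each $k$, the source $a^j_k$ either is
$i$ or coincides with $i$ at detector $k$. So $a_k^j=i$ at the $d$ detectors
given by (a). It follows that
\begin{equation}\label{near}
\|y_j-\vt_i\|\le Ce_j .
\end{equation}
Since the tuples form a packing, no other point of $y$ is within $\rho$ of
$\vt_i$. By (a), no other source is within $\rho$ of $y_j$. Call $j$ and $i$
\emph{partners}. If there are no far points, then \eqref{near} shows that $y$
is accurate.

Suppose that there are $g$ far points, where $1\le g\le\ve_1m$. Then exactly
$g$ sources have no partner. We reassign the far points to these sources. Fix
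$k$ and a far point $y_j$. Start at the source $a^j_k$, and as long as the
current source has a partner $j'$, move to $a^{j'}_k$. These are alternating
paths of two matchings. So they end at sources without partners, and different
$j$ give disjoint paths. Denote the end point by $\tilde a^j_k$.

By \eqref{near}, the step through $j'$ changes the arrival time by at most
$Ce_{j'}=o(\rho)$. By (b), each path contains at most $2K$ sources. Consequently
the errors $\tilde e_j$ of the far points with respect to the new tuples
satisfy $\sum\tilde e_j^{\,p}\le Cm\vp^p$. In particular $\tilde e_j=o(\rho)$.
As $y_j$ is far, Lemma~\ref{chart} shows that $\tilde a^j$ is a ghost.

The new tuples form a packing $F$ of ghosts with $\sum R^p\le Cm$ and
$t(F)=|F|=g$. Since $K-5/4>1$, this contradicts Lemma~\ref{sparse}.
\end{proof}

For Theorem~\ref{T3} we use the following result of Hurkens and Schrijver
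\cite{HS}. For $K\ge3$ there is $q=q(K)$ with this property. Let
$E_1,\ldots,E_N$ be subsets of a finite set $V$ such that each element lies in
at most $K$ of them, and any $q$ or fewer of them have distinct
representatives. Then $N\le(K/2+1/8)|V|$.

\begin{proof}[Proof of Theorem \ref{T3}]
For the analysis only, label each estimated arrival time by the source having
the same rank at that detector. Put
$\hat e_i=\vp^{-1}\max_k|\hat\tau_{k,i}-\tau_k(\vt_i)|$. By Lemma~\ref{times},
$\sum\hat e_i^{\,p+1}\le Cm$ w.h.p. The observed residual of a tuple is
\[
\hat R(a)=\vp^{-1}\min_{y\in\mathcal G}\max_k|\tau_k(y)-\hat\tau_{k,a_k}| .
\]
We have $R(a)\le\hat R(a)+\max_k\hat e_{a_k}$, and the true tuple of source $i$
has $\hat R\le\hat e_i+1$.

Start from the empty packing and perform stages $j=0,\ldots,J$, where $J$ is
the largest integer with $2^{J(p+1)}\le m^{b/2}$. At stage $j$, as long as
possible, enlarge the packing by inserting at most $q$ tuples with
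$\hat R\le2^{j+1}$ and removing a smaller number of tuples. At the end, output
for each tuple the point of $\mathcal G$ at which its $\hat R$ is attained.
There are at most $m$ enlargements in all. So the procedure needs $O(m\ln n)$
evaluations of \eqref{lin} and polynomially many further operations.

Let $N_j$ be the number of true tuples absent from the packing after stage $j$,
and put $N_{-1}=m$. We prove by induction that
\begin{equation}\label{ind}
N_j\le C_1m2^{-j(p+1)} .
\end{equation}
At most $qN_{i-1}$ tuples are inserted at stage $i$. So by the induction
hypothesis the packing after stage $j$ satisfies
\[
\sum\hat R^p\le\sum_{i\le j}qN_{i-1}2^{(i+1)p}\le CC_1m .
\]
Hence $\sum R^p\le Bm$, with $B$ depending only on $C_1$. We take $\Lambda_1$
so small that Lemma~\ref{sparse} holds for this $B$ with $\ve_1=1$.

Let the packing contain $g$ ghosts and $w$ other tuples which are not true.
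Each of the latter has $R\le Cm^{1/p}$ and contains some index $d$ times. By
Lemma~\ref{chart} and \eqref{scales}, it contains two coinciding sources. So
$w\le Km^{1-b/2}$ by Lemma~\ref{coin}(c). The true tuple of any index used by a
ghost is absent, and therefore
\[
N_j\ge(K-\tfrac54)g .
\]

At most $N'=Cm2^{-j(p+1)}$ sources have $\hat e_i>2^j$. For each of the other
absent true tuples, consider the set of tuples of the packing which conflict
with it. These are subsets of a set of size $g+w$, and each element lies in at
most $K$ of them. Since no enlargement is possible, Hall's theorem shows that
any $q$ or fewer of these sets have distinct representatives. Thus
\[
N_j-N'\le(K/2+\tfrac18)(g+w).
\]
For $K\ge3$ the last two inequalities give $g\le8(N'+Kw)$. Hence
$N_j\le C(N'+w)$, with $C$ independent of $C_1$. This proves \eqref{ind} for a
suitable $C_1$.

In the end $N_J\le Cm^{1-b/2}$. By Lemma~\ref{chart}, each true tuple of the
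final packing gives a point within $C(1+\hat e_i)\vp$ of its source. The
theorem follows.
\end{proof}

\section{Discussions}

Theorem~\ref{T1} proves that a critical number exists and gives its order. It
does not give the value of $m_n/n^\gamma$, and we have not shown that this
ratio converges. One may expect the limit to be described by a spatially
inhomogeneous version of the cavity equations of \cite{ATSZ}.

The procedure of Theorem~\ref{T3} works only up to a constant fraction of
$m_n$. For hypergraphs with independent edges, \cite{ATSZ} predicts a range in
which recovery is possible but belief propagation fails. We do not know whether
such a range exists here.

Theorem~\ref{T2} does not involve the Poisson observations, and
Theorem~\ref{T3} uses them only through Lemma~\ref{times}. Both therefore apply
to other sensors with timing errors of order $\vp$, for example to unlabelled
ranges with Gaussian errors. Smooth fronts ($\kappa\ge1/2$) are not covered,
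because the bisection of Lemma~\ref{times} does not reach the optimal rate for
them. Neither are regions $\Theta_0$ crossed by a line through two detectors,
where Lemma~\ref{chart} fails.

\end{document}
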